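\documentclass[journal]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{example}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\sign}{sign}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\vm}{\mathbf{m}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vs}{\mathbf{s}}
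\newcommand{\vu}{\mathbf{u}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\mJ}{\mathbf{J}}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}

\title{FB-LipsAM: A Lossless Characterization of Lipschitz-continuous
Amplitude Modifiers with an Optimal Number of Network Evaluations}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
An amplitude modifier (AM) passes the magnitude of a spectrogram through a
deep neural network (DNN) and then restores the phase.
Matsumoto, Uchida, Yoshino, and Yatabe proved that an AM is Lipschitz
continuous exactly when its amplitude part is Lipschitz continuous and
preserves zeros.
A generic DNN violates the second condition, and their clipping layer, which
enforces it, raises the Lipschitz bound from $L$ to $\sqrt{L^2+1}$.
In this paper, we strengthen the characterization so that the second
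condition is no longer asked of the DNN and nothing is lost in the constant.
For $L\ge1$, the $L$-Lipschitz AMs with masks in $[0,1]$ are exactly the limits
of an explicit feedback architecture, FB-LipsAM, built around
\emph{arbitrary} $L$-Lipschitz mappings.
With $K$ evaluations of the DNN, FB-LipsAM already represents every such AM,
and its worst-case Lipschitz constant is
$(L^2+1/\sum_{k=0}^{K-1}L^{2k})^{1/2}$, which is $\sqrt{1+1/K}$ for $L=1$.
We prove that this dimension-free constant is optimal among all adaptive
architectures that use $K$ evaluations and leave valid amplitude parts
unchanged.
These results extend to signed and multi-source masks.
For complex masks, which also modify the phase, we obtain an exact criterion
and a sharp bound.
As an application, we construct denoisers that satisfy the convergence
condition of a plug-and-play (PnP) algorithm for all weights and are dense
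among the real AMs satisfying it.
\end{abstract}

\begin{IEEEkeywords}
Amplitude modifier, Lipschitz constant, time-frequency masking, feedback,
query complexity, plug-and-play (PnP) method.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{M}{any} guarantees for a deep neural network (DNN) depend on the
value of its Lipschitz constant.
This value determines certified radii against adversarial perturbations
\cite{tsuzuku}.
It also enters the convergence conditions of plug-and-play (PnP) methods
\cite{venkat}, which insert a learned denoiser $\cD$ into an optimization
algorithm.
Typical requirements are $\Lip(\cD-\Id)<1$ \cite{ryu} and
$\Lip(2\cD-\Id)\le1$ \cite{pesquet}.
Since these thresholds are fixed, a layer that inflates the Lipschitz bound
has to be compensated by shrinking the network, and some valid denoisers then
become unreachable.

For general mappings between Euclidean spaces, this difficulty is largely
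resolved.
Sorting activations \cite{anil} and equilibrium networks \cite{revay} give DNNs
with prescribed Lipschitz bounds, and several families of $1$-Lipschitz DNNs
are now known to approximate all vector-valued $1$-Lipschitz mappings
\cite{murari}.

Audio processing adds a structural constraint.
A spectrogram $\vz\in\CC^N$ is often processed by an
\textit{amplitude modifier (AM)},
\begin{equation}
(\cD_{\!\cA}(\vz))_n=\sign(z_n)\,\cA_n(|\vz|),\qquad n=1,\dots,N,
\label{eq:am}
\end{equation}
where $|\vz|$ is the element-wise magnitude, $\sign(z)=z/|z|$ for $z\ne0$, and
$\sign(0)=0$.
Extending \cite{conf}, Matsumoto \textit{et al.}\ characterized the
Lipschitz-continuous AMs, called LipsAMs, by two conditions
\cite[Theorems~4 and~5]{lipsam}: $\cA$ is Lipschitz continuous, and
$\cA_n(\vx)=0$ whenever $x_n=0$.
For $N=1$, the corresponding estimates go back to Andersson, Carlsson, and
Perfekt \cite[Proposition~4.1]{acp}.

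This characterization tests a given $\cA$, but it does not describe how to
generate the AMs with a given constant from standard Lipschitz DNNs.
The architecture LipsAM-E in \cite{lipsam} meets the second condition by
clipping the output of an $L$-Lipschitz DNN, and its tight bound is
$\sqrt{L^2+1}$.
Clipping is an instance of the projection layers that are used to impose
input-dependent constraints \cite{hardnet}.
Such layers retain expressive power, but they need not retain the Lipschitz
constant, because the constraint set moves with the input.

In this paper, we remove this loss.
The idea is to return the clipped excess to the input of the DNN and to average
the successive outputs.
We call the resulting architecture \textit{FB-LipsAM (FeedBack LipsAM)}.
Table~\ref{tab:summary} compares it with LipsAM-E.
We prove the following results.
\begin{itemize}
\item We extend the characterization in \cite{lipsam} to AMs that have several
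outputs or modify the phase, with an exact criterion for each value of the
Lipschitz constant (Theorem~\ref{thm:char}).

\item We show that FB-LipsAM generates exactly the real $L$-Lipschitz AMs with
masks in a prescribed convex set, starting from unconstrained $L$-Lipschitz
mappings (Theorem~\ref{thm:main}).
We also find its exact worst-case constant after $K$ passes
(Theorem~\ref{thm:upper}).

\item We prove a matching lower bound for every adaptive architecture that
evaluates the DNN $K$ times and leaves valid amplitude parts unchanged
(Theorem~\ref{thm:lower}).

\item We obtain certified PnP denoisers that are dense among all real AMs
meeting the convergence condition (Theorem~\ref{thm:pnp}).
In contrast, the AMs certified as nonexpansive by the general framework of
\cite{lipsam} are not dense among the nonexpansive AMs
(Proposition~\ref{prop:single}).
\end{itemize}

Sect.~\ref{sec:prelim} fixes the setting, and Sect.~\ref{sec:fb} develops the
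architecture and the characterization.
Optimality is treated in Sect.~\ref{sec:optimal} and the application in
Sect.~\ref{sec:pnp}.
Sect.~\ref{sec:conc} discusses what remains open.

\begin{table}
\centering
\footnotesize
\caption{Worst-case Lipschitz Constants for an $L$-Lipschitz DNN
($L\ge1$, $S_K=\sum_{k=0}^{K-1}L^{2k}$)}
\label{tab:summary}
\begin{tabular}{lccc}
\toprule
Architecture & Passes & General $L$ & $L=1$\\
\midrule
LipsAM-E \cite{lipsam} & $1$ & $\sqrt{L^2+1}$ & $\sqrt2$\\
FB-LipsAM & $K$ & $\sqrt{L^2+1/S_K}$ & $\sqrt{1+1/K}$\\
Limit of FB-LipsAM & $\infty$ & $L$ & $1$\\
\midrule
Lower bound (Theorem~\ref{thm:lower}) & $K$ & $\sqrt{L^2+1/S_K}$ &
$\sqrt{1+1/K}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Amplitude Modifiers and Their Lipschitz Bounds}
\label{sec:prelim}

We write $[N]=\{1,\dots,N\}$, $\RR_+=[0,\infty)$, and $(t)_+=\max(t,0)$.
The symbol $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm
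for matrices, and $\Lip(f)$ is the least $L$ such that
$\|f(\vx)-f(\vy)\|\le L\|\vx-\vy\|$ for all $\vx,\vy$.
For a Lipschitz-continuous $f$ on $\RR_+^N$, it equals the essential supremum
of the norm of the Jacobian $\mJ_f$.

\subsection{AMs and Mask Sets}

Let $\FF\in\{\RR,\CC\}$ and $\VV=\FF^d$, with the real inner product
$\langle\va,\mathbf{b}\rangle=\operatorname{Re}(\mathbf{b}^{\mathsf H}\va)$.
In Eq.~\eqref{eq:am}, we allow any \textit{amplitude part}
$\cA=(\cA_n)_{n=1}^N:\RR_+^N\to\VV^N$, so that $\cD_{\!\cA}$ maps $\CC^N$ to
$(\CC^d)^N$.
The AM is called \textit{real} if $\FF=\RR$.
The setting of \cite{lipsam} is $\VV=\RR$ with $\cA_n\ge0$.
Taking $d>1$ models separation into $d$ sources, and $\FF=\CC$ allows complex
masks \cite{williamson} computed from the magnitude.
Following \cite{lipsam}, $\cA$ is \textit{zero-preserving} if $x_n=0$ implies
$\cA_n(\vx)=\mathbf0$.

A \textit{mask set} is a compact convex set $\cC\subset\VV$ with
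$\mathbf0\in\cC$, normalized so that $\max_{\vm\in\cC}\|\vm\|=1$.
Examples are $[0,1]$, $[-1,1]$, the set $\{\vm\in\RR_+^d:\sum_im_i\le1\}$, and
the complex unit disc.
An AM $\cD$ \textit{has masks in $\cC$} if $(\cD(\vz))_n\in z_n\cC$ for all
$\vz$ and $n$.
We call $\cA$ \textit{$(L,\cC)$-admissible} if
\begin{equation}
\Lip(\cA)\le L\quad\text{and}\quad
\cA_n(\vx)\in x_n\cC\ \text{ for all }\vx,n.
\label{eq:adm}
\end{equation}
The second requirement implies that $\cA$ is zero-preserving.

\subsection{Single-pass Architectures}

The architectures analyzed in \cite{lipsam} evaluate a learnable mapping
$\cL:\RR_+^N\to\RR^N$ once and combine the result with the input through a
function $\psi:\RR\times\RR_+\to\RR_+$:
\begin{equation}
(\cD_{(\cL,\psi)}(\vz))_n=\sign(z_n)\,\psi(\cL_n(|\vz|),|z_n|).
\label{eq:single}
\end{equation}
Their certificate $B_{(L,\psi)}$ is the supremum of $\Lip(\cD_{(\cL,\psi)})$
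over all $N$ and all $L$-Lipschitz $\cL$.
Its computation is reduced to $N=2$ in \cite[Theorem~14]{lipsam}.
LipsAM-E is the choice $\psi(u,v)=(\min(u,v))_+$, for which
$B_{(L,\psi)}=\sqrt{L^2+1}$ \cite[Proposition~16]{lipsam}.

\section{FB-LipsAM (FeedBack LipsAM): Definition and Characterization}
\label{sec:fb}

This section first shows that Eq.~\eqref{eq:single} has an intrinsic loss.
It then extends the criterion for Lipschitz continuity, defines FB-LipsAM, and
derives the lossless characterization.

\subsection{No Choice of $\psi$ in Eq.~\eqref{eq:single} is Lossless}

One could try to reduce the loss by adapting $\psi$ and $L$ to the target.
The following target rules this out.

\begin{example}[Hand-over]
\label{ex:handover}
On $\RR_+^2$, let
\[
\cT(\vx)=\bigl(\min(x_1,1),\ \min(x_2,(x_1-1)_+)\bigr).
\]
Almost everywhere, its Jacobian has one entry equal to $1$ and all other entries
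equal to $0$.
Hence $\cT$ is $(1,[0,1])$-admissible, and $\Lip(\cD_\cT)=1$ by
Theorem~\ref{thm:char} below.
\end{example}

\begin{prop}
\label{prop:single}
Let $\Lip(\cL)\le L$ and $0\le\delta\le1/2$.
If every entry of $\cD_{(\cL,\psi)}-\cD_\cT$ has absolute value at most $\delta$
at the inputs $(1,1)$ and $(2,1)$, then
\[
B_{(L,\psi)}^2\ge(1-\delta)^2+(1-2\delta)^2 .
\]
\end{prop}
\begin{proof}
Put $(p,q)=\cL(1,1)$ and $q'=\cL_2(2,1)$.
Then $|q'-q|\le L$, $\psi(p,1)\ge1-\delta$, and
$\psi(q',1)-\psi(q,1)\ge1-2\delta$.
The mapping $\cL'(\vx)=(p,\,q+(q'-q)x_1)$ is $L$-Lipschitz, and
$\cD_{(\cL',\psi)}$ sends $(0,1)$ to $(0,\psi(q,1))$ and $(1,1)$ to
$(\psi(p,1),\psi(q',1))$.
The two inputs are at distance $1$.
\end{proof}

Thus an exact representation of $\cD_\cT$ has a certificate of at least
$\sqrt2$, and a certificate of at most $1$ forces an error of at least $1/5$.
Enlarging the DNN changes neither conclusion.

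\subsection{Characterization for Multi-output and Complex Masks}

The next theorem transfers Lipschitz bounds from $\cA$ to $\cD_{\!\cA}$.
It extends \cite[Theorems~4 and~5, Proposition~12]{lipsam} and the scalar
$\sqrt2$ bound in \cite[Proposition~4.1]{acp}.%
\footnote{Because $\sign(0)=0$, an AM does not determine $\cA_n$ on
$\{x_n=0\}$. The theorem is therefore stated in terms of the existence of a
suitable amplitude part.}

\begin{thm}[Characterization with exact constants]
\label{thm:char}
An AM $\cD$ is Lipschitz continuous if and only if $\cD=\cD_{\!\cA}$ for a
Lipschitz-continuous and zero-preserving $\cA:\RR_+^N\to\VV^N$.
For such an $\cA$, let $L=\Lip(\cA)$, and let $R$ be the supremum of
$\|\cA_n(\vx)\|/x_n$ over all $n$ and $\vx$ with $x_n>0$.
Then $R\le L$, and the following hold.
\begin{enumerate}[label=(\roman*)]
\item For $B\ge0$, we have $\Lip(\cD)\le B$ if and only if
\begin{multline}
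\|\cA(\vx)-\cA(\vy)\|^2+2\sum_{n=1}^N(|\gamma_n|-\operatorname{Re}\gamma_n)\\
\le B^2\|\vx-\vy\|^2
\label{eq:criterion}
\end{multline}
for all $\vx,\vy\in\RR_+^N$, where
$\gamma_n=B^2x_ny_n-\cA_n(\vy)^{\mathsf H}\cA_n(\vx)$.
\item If $\FF=\RR$, then $\Lip(\cD)=L$.
\item If $\FF=\CC$, then $L\le\Lip(\cD)\le\sqrt{L^2+R^2}$.
For every pair $0<R\le L$, some $\cA$ attains the upper bound.
\end{enumerate}
\end{thm}
\begin{proof}
The proof is in Appendix~\ref{app:char}.
\end{proof}

\subsection{FB-LipsAM: Feeding the Clipped Excess Back}

Fix a mask set $\cC$, and let $\sigma(\vs)=\max_{\vm\in\cC}\langle\vm,\vs\rangle$
be its support function.
It is $1$-Lipschitz and satisfies $0\le\sigma(\vs)\le\|\vs\|$.
We define the \textit{gate}
$\Gamma:\RR_+^N\times\VV^N\to\RR_+^N\times\VV^N$ by
$\Gamma(\vx,\vf)=(\vu,\va)$, where
\begin{equation}
\va_n=P_{x_n\cC}(\vf_n),\qquad u_n=x_n+\sigma(\vf_n-\va_n),
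\label{eq:gate}
\end{equation}
and $P_{x_n\cC}$ is the Euclidean projection onto $x_n\cC$.
For the usual mask set $\cC=[0,1]$, this reads
\[
\va=(\min(\vf,\vx))_+,\qquad \vu=\max(\vf,\vx),
\]
which is the MaxMin activation \cite{anil} followed by a ReLU on one branch.
LipsAM-E keeps $\va$ and discards $\vu$.
The following lemma shows that both can be kept within the same Lipschitz
bound, for every mask set.

\begin{lem}
\label{lem:gate}
If $(\vu,\va)=\Gamma(\vx,\vf)$ and $(\vu',\va')=\Gamma(\vx',\vf')$, then
\[
\|\vu-\vu'\|^2+\|\va-\va'\|^2\le\|\vx-\vx'\|^2+\|\vf-\vf'\|^2 .
\]
Moreover, $\Gamma(\vx,\vf)=(\vx,\vf)$ if $\vf_n\in x_n\cC$ for all $n$.
\end{lem}
\begin{proof}
The last claim is immediate.
Since $\Gamma$ acts element-wise, we may take $N=1$.
Put $\vs=\vf-\va$ and $\vs'=\vf'-\va'$, and let $\Delta$ denote an unprimed
quantity minus its primed version.
The variational inequality of the projection gives
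$\langle\vs,\va\rangle=x\sigma(\vs)$, while $\va'\in x'\cC$ gives
$\langle\vs,\va'\rangle\le x'\sigma(\vs)$.
Thus $\langle\vs,\Delta\va\rangle\ge\sigma(\vs)\Delta x$.
By symmetry, $\langle\vs',\Delta\va\rangle\le\sigma(\vs')\Delta x$.
With $\Delta\sigma=\sigma(\vs)-\sigma(\vs')$, we obtain
$\langle\Delta\vs,\Delta\va\rangle\ge\Delta x\,\Delta\sigma$.
Since also $\|\Delta\vs\|\ge|\Delta\sigma|$,
\[
\|\Delta\vf\|^2=\|\Delta\va+\Delta\vs\|^2
\ge\|\Delta\va\|^2+2\Delta x\,\Delta\sigma+(\Delta\sigma)^2 .
\]
Add $(\Delta x)^2$ to both sides and use $\Delta u=\Delta x+\Delta\sigma$.
\end{proof}

For $L>0$ and an integer $K\ge1$, set
\begin{equation}
S_K=\sum_{k=0}^{K-1}L^{2k},\quad
\kappa_K(L)=\sqrt{\frac{S_{K+1}}{S_K}}=\sqrt{L^2+\frac1{S_K}}.
\label{eq:kappa}
\end{equation}

\begin{dfn}[FB-LipsAM]
\label{def:fb}
Let $\cE:\RR_+^N\to\VV^N$ be $L$-Lipschitz.
For $\vx\in\RR_+^N$, start from $\vu^{[1]}=\vx$ and compute
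\begin{equation}
(\vu^{[k+1]},\va^{[k]})=\Gamma\bigl(\vx,\cE(\vu^{[k]})\bigr),
\qquad k\in[K].
\label{eq:loop}
\end{equation}
The $K$-pass FB-LipsAM $\cD_\cE^{[K]}$ is the AM with amplitude part
\begin{equation}
\cA_\cE^{[K]}(\vx)=\frac1{S_K}\sum_{k=1}^KL^{2(K-k)}\,\va^{[k]}.
\label{eq:average}
\end{equation}
\end{dfn}

All passes share the same $\cE$, so no learnable parameter is added.
For $K=1$ and $\cC=[0,1]$, we recover LipsAM-E.

\begin{thm}[Exact bound for $K$ passes]
\label{thm:upper}
Let $L>0$, and let $\cE:\RR_+^N\to\VV^N$ be $L$-Lipschitz.
\begin{enumerate}[label=(\roman*)]
\item $\cA_\cE^{[K]}$ is $(\kappa_K(L),\cC)$-admissible.
In particular, $\Lip(\cD_\cE^{[K]})\le\kappa_K(L)$ if $\FF=\RR$.
\item If $\cE$ is $(L,\cC)$-admissible, then $\cA_\cE^{[K]}=\cE$.
\item For $N=K+1$, some $\cE$ attains $\Lip(\cA_\cE^{[K]})=\kappa_K(L)$.
\end{enumerate}
\end{thm}
\begin{proof}
The proof is in Appendix~\ref{app:upper}.
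\end{proof}

The proof telescopes the inequality in Lemma~\ref{lem:gate}, as is standard for
dissipative systems \cite{willems}.
The closest use of this device that we know is by Murari, Furuya, and
Sch\"onlieb \cite[Propositions~3.2 and~3.3]{murari}, who average the outputs of a
nonexpansive recurrence with an auxiliary state to approximate reflected
proximity operators.
Here the recurrence encloses an arbitrary DNN, and the gate makes every pass
satisfy the mask constraint exactly.

\subsection{Lossless Characterization of Lipschitz-continuous AMs}

For $L\ge1$, we have $S_K\ge K$, and hence $\kappa_K(L)\to L$.
This leads to the strengthened characterization.

\begin{thm}[Lossless characterization]
\label{thm:main}
Let $\FF=\RR$, let $\cC$ be a mask set, and let $L\ge1$.
For a mapping $\cD:\CC^N\to(\CC^d)^N$, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $\cD$ is an $L$-Lipschitz AM with masks in $\cC$.
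\item $\cD=\cD_{\!\cA}$ for an $(L,\cC)$-admissible $\cA$.
\item There is an $L$-Lipschitz $\cE:\RR_+^N\to\VV^N$, subject to no other
condition, such that a subsequence of $(\cD_\cE^{[K]})_{K\ge1}$ converges
pointwise to $\cD$.
\end{enumerate}
Moreover, every $L$-Lipschitz $\cE$ has such a convergent subsequence.
\end{thm}
\begin{proof}
If (i) holds, the restriction of $\cD$ to $\RR_+^N$ is an admissible amplitude
part of $\cD$, which gives (ii).
The converse follows from Theorem~\ref{thm:char}~(ii).
If (ii) holds, take $\cE=\cA$.
By Theorem~\ref{thm:upper}~(ii), the sequence in (iii) is constantly $\cD$.
If (iii) holds, $\cA_\cE^{[K]}$ converges along the subsequence to the
restriction $\cA$ of $\cD$ to $\RR_+^N$, and $\cD=\cD_{\!\cA}$.
Since $x_n\cC$ is closed and $\kappa_K(L)\to L$,
Theorem~\ref{thm:upper}~(i) shows that $\cA$ is $(L,\cC)$-admissible.
Finally, all $\cA_\cE^{[K]}$ vanish at $\mathbf0$ and are
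$\kappa_1(L)$-Lipschitz, so the Arzel\`a--Ascoli theorem gives the last claim.
\end{proof}

For $L=1$ and $\cC=[0,1]$, the mask condition in (i) is automatic for
nonnegative amplitude parts, because $R\le L$ in Theorem~\ref{thm:char}.
After scaling, Theorem~\ref{thm:main} therefore generates \emph{every} LipsAM of
\cite{lipsam}, each with a certificate equal to its true Lipschitz constant.
Taking the unit ball for $\cC$ does the same for all real AMs.
Subsequences can be avoided in the following cases.

\begin{prop}
\label{prop:limit}
Let $\cE$ be $L$-Lipschitz.
\begin{enumerate}[label=(\roman*)]
\item If $L>1$, then $\cA_\cE^{[K]}$ converges to a mapping $\cA_\cE^{[\infty]}$,
and $\|\cA_\cE^{[K]}(\vx)-\cA_\cE^{[\infty]}(\vx)\|\le2L^{-2K}\|\vx\|$.
\item If $L=1$ and $\Lambda=\sup_\vu\|\cE(\vu)\|<\infty$, then the equation
$(\vu^\star,\va^\star)=\Gamma(\vx,\cE(\vu^\star))$ is solvable for every $\vx$.
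Its component $\va^\star$ is unique, and
$\|\cA_\cE^{[K]}(\vx)-\va^\star\|\le\Lambda/\sqrt K$.
\end{enumerate}
\end{prop}
\begin{proof}
The proof is in Appendix~\ref{app:limit}.
\end{proof}

\begin{rem}
\label{rem:complex}
The proof of (ii)$\,\Leftrightarrow\,$(iii) in Theorem~\ref{thm:main} also holds
for $\FF=\CC$.
If $\cC$ is the complex unit disc, the limits have the sharp bound
$\sqrt{L^2+1}$ by Theorem~\ref{thm:char}~(iii).
Phase modification is thus available at the constant that LipsAM-E needs for
masks in $[0,1]$.
\end{rem}

\section{Optimality of the Lipschitz Constant of FB-LipsAM}
\label{sec:optimal}

This section shows that $K$ evaluations of the DNN cannot be used more
efficiently.

\subsection{General Representation of $K$-query Architectures}

\begin{dfn}
\label{def:query}
A \textit{$K$-query architecture} $\cW$ in dimension $N$ is a deterministic rule
of the following kind.
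Given $\vx\in\RR_+^N$, it successively queries an unknown mapping
$\cE:\RR_+^N\to\VV^N$ at $K$ points of $\RR_+^N$, and then returns
$\cW_\cE(\vx)\in\VV^N$.
Each query point, and the output, is an arbitrary function of $\vx$ and the
preceding answers.
The answer to a query is the germ of $\cE$ at that point.
The architecture is \textit{$(L,\cC)$-faithful} if $\cW_\cE=\cE$ for every
$(L,\cC)$-admissible $\cE$.
\end{dfn}

Two mappings have the same germ at a point if they agree in a neighborhood of
it.
An answer therefore includes the value of $\cE$ and any derivative that exists
there.
The rule may couple all elements, may be discontinuous, and may depend on $N$,
$L$, and $\cC$.

Faithfulness says that the added layers leave a valid DNN unchanged.
LipsAM-E and FB-LipsAM have this property.
The same requirement is placed on local Lipschitz filters \cite{jha,lange},
which repair the Lipschitz property of a scalar function on a discrete domain.
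In our problem the Lipschitz property is given, and it must survive the repair
of another constraint.

\subsection{A Matching Lower Bound}

\begin{thm}[Optimal constant for $K$ evaluations]
\label{thm:lower}
Let $\cC$ be a mask set, $L\ge1$, $K\ge1$, $0<\epsilon<1/5$, and
$N\ge9K^2S_{K+1}\epsilon^{-4}$.
For every $(L,\cC)$-faithful $K$-query architecture $\cW$ in dimension $N$,
there is an $L$-Lipschitz $\cE$ with
\begin{equation}
\Lip(\cD_{\cW_\cE})\ge(1-5\epsilon)\,\kappa_K(L).
\label{eq:lower}
\end{equation}
Consequently, for $\FF=\RR$,
\begin{equation}
\sup_N\ \inf_{\cW}\ \sup_{\Lip(\cE)\le L}\Lip(\cD_{\cW_\cE})
=\sqrt{L^2+\frac1{S_K}},
\label{eq:minimax}
\end{equation}
where $\cW$ ranges over the $(L,\cC)$-faithful $K$-query architectures.
FB-LipsAM achieves this bound for all $N$ simultaneously.
\end{thm}
\begin{proof}
The proof is in Appendix~\ref{app:lower}.
\end{proof}

For example, when $L=1$, a dimension-free constant of $1+\eta$ is achievable if
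and only if $K\ge1/(2\eta+\eta^2)$.
In particular, no finite $K$ can replace the limit in Theorem~\ref{thm:main}.
The case $K=1$ shows that LipsAM-E is optimal among faithful single-query
architectures for $L\ge1$.

The proof uses a chain of coordinates of which each query reveals at most one.
This technique comes from oracle complexity \cite{nemirovski}; see \cite{park}
for fixed-point problems and \cite{carmon} for the use of dead zones and the
treatment of distant queries.
Our setting requires the chain to be hidden from \emph{two} inputs at once.
From one input, the DNN must look admissible, so that faithfulness fixes the
output.
From the other, the end of the chain must remain out of reach.

\begin{rem}
The case $0<L<1$ reduces to $L=1$.
Since $R\le L$ in Theorem~\ref{thm:char}, $\cA$ is $(L,\cC)$-admissible if and
only if $\cA/L$ is $(1,\cC')$-admissible for the mask set
$\cC'=\{\vm\in L^{-1}\cC:\|\vm\|\le1\}$.
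The left-hand side of Eq.~\eqref{eq:minimax} then equals $L\sqrt{1+1/K}$.
\end{rem}

\section{Certified and Dense PnP Denoisers as an Application of FB-LipsAM}
\label{sec:pnp}

The two convergence conditions mentioned in the introduction have the form
\begin{equation}
\Lip(\cD-c\,\Id)\le r.
\label{eq:disc}
\end{equation}
A contractive residual corresponds to $c=1$ and $r<1$, and firm
nonexpansiveness corresponds to $c=r=1/2$.
For $c\in\RR$ and $r>0$, we use FB-LipsAM with $\VV=\RR$, $\cC=[-1,1]$, and
$L=1$ to define
\begin{equation}
\cD^{[K]}_{(\cE,c,r)}=c\,\Id+r\sqrt{\frac K{K+1}}\;\cD_\cE^{[K]}.
\label{eq:denoiser}
\end{equation}

\begin{thm}[Certification and approximation]
\label{thm:pnp}
For every $K$ and every $1$-Lipschitz $\cE$, the denoiser in
Eq.~\eqref{eq:denoiser} satisfies Eq.~\eqref{eq:disc}.
Conversely, let $\cD:\CC^N\to\CC^N$ be any real AM satisfying
Eq.~\eqref{eq:disc}, and let $\cT$ be the restriction of $(\cD-c\,\Id)/r$ to
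$\RR_+^N$.
Then $\cT$ is $1$-Lipschitz, and for all such $K,\cE$ and all $\vz\in\CC^N$,
\begin{multline}
\|\cD^{[K]}_{(\cE,c,r)}(\vz)-\cD(\vz)\|\\
\le r\sqrt K\,\|\cE(|\vz|)-\cT(|\vz|)\|+\frac{r\|\vz\|}{2K}.
\label{eq:approx}
\end{multline}
\end{thm}
\begin{proof}
The proof is in Appendix~\ref{app:pnp}.
\end{proof}

Suppose that $\cE$ is drawn from a family of $1$-Lipschitz DNNs that uniformly
approximates every $1$-Lipschitz mapping on every compact set.
The $1$-Lipschitz residual and GroupSort networks of unrestricted width and
depth are such families \cite[Theorem~3.1 and Sect.~4]{murari}.
Choose first $K$ and then $\cE$ in Eq.~\eqref{eq:approx}.
This shows that the denoisers in Eq.~\eqref{eq:denoiser} are dense, uniformly on
compact sets, among all real AMs satisfying Eq.~\eqref{eq:disc}.

Now take $c=1$ and $r<1$.
The convergence theorem for PnP-ADMM in \cite[Theorem~17]{lipsam}, which rests
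on \cite[Corollary~3]{ryu}, uses the denoiser only through Eq.~\eqref{eq:disc}.
It therefore applies to Eq.~\eqref{eq:denoiser} under the same assumptions: a
Parseval-tight short-time Fourier transform, a $\mu$-strongly convex data
fidelity, and a weight $\alpha>r/(\mu(1+r-2r^2))$.
The normalization factor $1/\sqrt2$ required by LipsAM-E at $L=1$ is replaced by
$\sqrt{K/(K+1)}$.

\section{Conclusion}
\label{sec:conc}

We strengthened the characterization of Lipschitz-continuous AMs to a lossless
one: the real AMs with a given Lipschitz bound are generated by feedback around
unconstrained mappings with the same bound.
We also determined the exact price of stopping after $K$ evaluations and showed
that no faithful architecture pays less in high dimension.

Some questions remain.
Theorem~\ref{thm:lower} assumes faithfulness, and without it we have a lower
bound only for the single-pass form (Proposition~\ref{prop:single}).
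The optimal constant for fixed small $N$ is not determined here, nor is the
optimal constant for complex masks at finite $K$.
Our results are theoretical, and whether the larger class of certified denoisers
improves audio quality enough to justify $K$ passes has yet to be tested.

\appendices

\section{Proof of Theorem~\ref{thm:char}}
\label{app:char}

\begin{proof}
The restriction of an AM $\cD$ to $\RR_+^N$ is a zero-preserving amplitude part
of $\cD$, and it is Lipschitz continuous if $\cD$ is.
This proves necessity.

Now let $\cA$ be zero-preserving with $\Lip(\cA)=L<\infty$, and let
$\cD=\cD_{\!\cA}$.
Since $\cD=\cA$ on $\RR_+^N$, we have $\Lip(\cD)\ge L$.
Comparing $\vx$ with the vector obtained by setting its $n$th entry to zero
gives $\|\cA_n(\vx)\|\le Lx_n$, so $R\le L$.
Write $z_n=p_nx_n$ and $w_n=q_ny_n$ with $x_n,y_n\ge0$ and $|p_n|=|q_n|=1$.
By zero preservation, $(\cD(\vz))_n=p_n\cA_n(\vx)$ and
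$(\cD(\vw))_n=q_n\cA_n(\vy)$, even when $x_n$ or $y_n$ vanishes.

(i) Expanding the squares shows that
$\|\cD(\vz)-\cD(\vw)\|^2-B^2\|\vz-\vw\|^2$ equals
\begin{multline*}
\|\cA(\vx)-\cA(\vy)\|^2-B^2\|\vx-\vy\|^2\\
+2\sum_{n=1}^N\operatorname{Re}\bigl((p_n\overline{q_n}-1)\gamma_n\bigr).
\end{multline*}
Maximizing over the phases gives Eq.~\eqref{eq:criterion}.

(ii) For $\FF=\RR$ and $B=L$, each $\gamma_n$ is real, and it is nonnegative
because $R\le L$.
The sum in Eq.~\eqref{eq:criterion} vanishes, so $\Lip(\cD)\le L$.

(iii) Adding and subtracting $p_n\cA_n(\vy)$ or $q_n\cA_n(\vx)$ gives
\begin{multline*}
\|p_n\cA_n(\vx)-q_n\cA_n(\vy)\|\\
\le\|\cA_n(\vx)-\cA_n(\vy)\|+R\min(x_n,y_n)|p_n-q_n|.
\end{multline*}
Put $\theta=(\sum_nx_ny_n|p_n-q_n|^2)^{1/2}$, so that
$\|\vz-\vw\|^2=\|\vx-\vy\|^2+\theta^2$.
As $\min(x_n,y_n)\le\sqrt{x_ny_n}$, the triangle and Cauchy--Schwarz
inequalities yield
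\[
\|\cD(\vz)-\cD(\vw)\|\le L\|\vx-\vy\|+R\theta
\le\sqrt{L^2+R^2}\,\|\vz-\vw\|.
\]
Together with (ii), this also proves sufficiency.
For sharpness, take $N=d=1$ and
\[
\cA(x)=R\min(x,1)\exp\bigl(\mathrm i(L/R)(x-1)_+\bigr),
\]
whose constants are $L$ and $R$.
For $w=(1+Lt)e^{\mathrm iRt}$ and $t\downarrow0$, we have
$|w-1|=\sqrt{L^2+R^2}\,t+o(t)$ and $|\cD(w)-\cD(1)|=(L^2+R^2)t+o(t)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

\begin{proof}
(i) Put $\omega_k=L^{2(K-k)}$ for $0\le k\le K$.
Then $\sum_{k=1}^K\omega_k=S_K$ and $L^2\omega_k=\omega_{k-1}$.
Each $\va_n^{[k]}$ lies in the convex set $x_n\cC$, and so does the $n$th entry
of the average in Eq.~\eqref{eq:average}.

Run Eq.~\eqref{eq:loop} for two inputs, and denote differences between the runs
by $\Delta$.
Lemma~\ref{lem:gate} and $\Lip(\cE)\le L$ give
\begin{equation}
\|\Delta\va^{[k]}\|^2+\|\Delta\vu^{[k+1]}\|^2
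\le\|\Delta\vx\|^2+L^2\|\Delta\vu^{[k]}\|^2 .
\label{eq:energy}
\end{equation}
Multiply by $\omega_k$ and sum over $k\in[K]$.
The terms with $\Delta\vu^{[2]},\dots,\Delta\vu^{[K]}$ cancel.
Dropping $\|\Delta\vu^{[K+1]}\|^2$ and using $\Delta\vu^{[1]}=\Delta\vx$, we get
\[
\sum_{k=1}^K\omega_k\|\Delta\va^{[k]}\|^2
\le(S_K+\omega_0)\|\Delta\vx\|^2=S_{K+1}\|\Delta\vx\|^2 .
\]
By convexity of the squared norm,
$\|\Delta\cA_\cE^{[K]}\|^2\le(S_{K+1}/S_K)\|\Delta\vx\|^2$.
The bound on $\cD_\cE^{[K]}$ follows from Theorem~\ref{thm:char}~(ii).

(ii) If $\cE_n(\vx)\in x_n\cC$ for all $n$, the last claim of
Lemma~\ref{lem:gate} gives $\vu^{[k]}=\vx$ and $\va^{[k]}=\cE(\vx)$ for all $k$.

(iii) Choose $\vm\in\cC$ with $\|\vm\|=1$, so that $\sigma(t\vm)=t$ for $t\ge0$.
Let $t_j=L^{j-1}$ and
\begin{gather*}
\cE(\vu)=(\vm,\,Lu_1\vm,\dots,Lu_K\vm),\\
\vx=(t_1,\dots,t_K,t_{K+1}),\qquad\vy=(0,\dots,0,t_{K+1}).
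\end{gather*}
Since $\cE_n(\vx)=x_n\vm$, the argument for (ii) gives
$\|\cA_\cE^{[K]}(\vx)\|^2=\|\vx\|^2=S_{K+1}$.
For the input $\vy$, induction gives
$\vu^{[k]}=(t_1,\dots,t_{k-1},0,\dots,0,t_{K+1})$ and $\va^{[k]}=\mathbf0$ for
$k\in[K]$.
Hence $\cA_\cE^{[K]}(\vy)=\mathbf0$, while $\|\vx-\vy\|^2=S_K$.
\end{proof}

\section{Proof of Proposition~\ref{prop:limit}}
\label{app:limit}

\begin{proof}
(i) Continue Eq.~\eqref{eq:loop} indefinitely, and let $q=L^{-2}<1$.
As $\|\va^{[k]}\|\le\|\vx\|$, the series
$\cA_\cE^{[\infty]}(\vx)=(1-q)\sum_{k\ge1}q^{k-1}\va^{[k]}$ converges.
Its first $K$ terms sum to $(1-q^K)\cA_\cE^{[K]}(\vx)$, and its tail has norm at
most $q^K\|\vx\|$.
Since $\|\cA_\cE^{[K]}(\vx)\|\le\|\vx\|$, the estimate follows.

(ii) In Eq.~\eqref{eq:gate}, $\mathbf0\in x_n\cC$ implies
$0\le u_n-x_n\le\|\vf_n-\va_n\|\le\|\vf_n\|$.
Thus the first component of $\vu\mapsto\Gamma(\vx,\cE(\vu))$ maps $\RR_+^N$
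continuously into the compact convex set
$\{\vu\in\RR_+^N:\|\vu-\vx\|\le\Lambda\}$.
Brouwer's theorem gives a solution.
For any solution, Lemma~\ref{lem:gate} yields
\[
\|\va^{[k]}-\va^\star\|^2+\|\vu^{[k+1]}-\vu^\star\|^2
\le\|\vu^{[k]}-\vu^\star\|^2 .
\]
Summing gives
$\sum_k\|\va^{[k]}-\va^\star\|^2\le\|\vx-\vu^\star\|^2\le\Lambda^2$, and
convexity gives the estimate.
The component $\va^\star$ is unique because it is the limit of
$\cA_\cE^{[K]}(\vx)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

We construct a family of instances, establish two lemmas about it, and then
select an instance on which the given architecture fails.

Set $t_j=L^{j-1}\ge1$ for $j\in[K+1]$, and
\begin{gather*}
\tau=\sqrt{S_{K+1}},\quad\rho=\frac\tau\epsilon,\quad
\beta=1-2\epsilon,\quad\lambda=\frac1{1+3\epsilon},\\
Q=(\rho+\tau)^2/\epsilon^2,\qquad M=\lfloor3KQ\rfloor .
\end{gather*}
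Since $Q\le1.44\,S_{K+1}\epsilon^{-4}$, the assumption on $N$ gives
$N\ge K(2M+1)+1$.
Fix disjoint blocks $I_1,\dots,I_K\subset[N-1]$, each of size $2M+1$.
Let $\ve_n$ be the standard basis vectors of $\RR^N$.

A \textit{configuration} consists of a set $Y_j\subset I_j$ of size $M$ and an
index $i_j\in I_j\setminus Y_j$ for each $j\in[K]$.
It determines two inputs,
\begin{align*}
\vy&=(2t_{K+1}+\rho)\,\ve_N+\sum_{j=1}^K\sum_{n\in Y_j}t_j\ve_n,\\
\vx&=\vy+\sum_{j=1}^Kt_j\ve_{i_j},
\end{align*}
with $\|\vx-\vy\|=\sqrt{S_K}\le\tau$.
We use the ramp and cutoff functions
\[
h(t)=\min((t-\epsilon)_+,\beta),\quad
\chi_\vp(\vu)=\Bigl(1-\frac{\|\vu-\vp\|}\rho\Bigr)_+ .
\]
The ramp is $1$-Lipschitz, equals $0$ on $[0,\epsilon]$, equals $\beta$ on
$[1-\epsilon,\infty)$, and satisfies $0\le h(t)\le t$ on $\RR_+$.
Put $h_0(\vu)=\beta$ and $h_j(\vu)=h(u_{i_j}/t_j)$ for $j\in[K]$.
For $k\in[K]$, define mappings from $\RR_+^N$ to $\RR^N$ by
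\begin{align*}
F_0(\vu)&=\min(u_N,t_{K+1})\,\ve_N
+\sum_{j=1}^K\sum_{n\in I_j}t_jh(u_n/t_j)\,\ve_n,\\
V_k&=\sum_{j=1}^kt_j(h_{j-1}-h_j)\,\ve_{i_j},\\
F^\pm&=F_0+\chi_\vy V_K\pm t_{K+1}\chi_\vx h_K\,\ve_N,\\
G^\pm&=F_0\pm t_{K+1}\beta\chi_\vx\,\ve_N,\\
H_k&=F_0+\chi_\vy V_k .
\end{align*}
The mappings $F^\pm$ are the hard instances.
The mappings $G^\pm$ and $H_k$ describe how they appear from $\vx$ and from
$\vy$, respectively.
Note that $F_0$ does not depend on the configuration, $G^\pm$ depends on it only
through $\vx$, and $H_k$ depends on it only through $(\vy,i_1,\dots,i_k)$.

Fix $\vm\in\cC$ with $\|\vm\|=1$.
For $F:\RR_+^N\to\RR^N$, define $\widehat F:\RR_+^N\to\VV^N$ by
$(\widehat F(\vu))_n=\lambda(F(\vu))_n\,\vm$.

\begin{lem}
\label{lem:instances}
For every configuration, $\widehat F^\pm$ is $L$-Lipschitz and $\widehat G^\pm$
is $(L,\cC)$-admissible.
\end{lem}
\begin{proof}
All mappings above are sums of products of bounded Lipschitz-continuous
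functions, so it suffices to bound their Jacobians almost everywhere.
We have $\|\mJ_{F_0}\|\le1$, $\|\nabla\chi_\vp\|\le\epsilon/\tau$,
$|\chi_\vx-\chi_\vy|\le\epsilon$, $\|V_K\|\le\tau$, $t_{K+1}\le\tau$, and
$0\le h_j\le1$.
Moreover,
\begin{equation}
\chi_\vx(\vu)>0\ \text{ or }\ \chi_\vy(\vu)>0
\quad\Longrightarrow\quad u_N>2t_{K+1}.
\label{eq:support}
\end{equation}

Let $U^\pm=F_0+V_K\pm t_{K+1}h_K\ve_N$.
Its $i_j$th entry is $t_jh_{j-1}$.
On $\{\chi_\vy>0\}$, its $N$th entry is $t_{K+1}(1\pm h_K)$ by
Eq.~\eqref{eq:support}.
Every other entry is a $1$-Lipschitz function of its own coordinate.
On this set, $\mJ_{U^\pm}$ therefore has at most one nonzero element in each row
and each column.
These elements have absolute value at most $L$, since $t_{j+1}/t_j=L\ge1$.
Hence $\|\mJ_{U^\pm}\|\le L$ there.
The product rule gives
\begin{align*}
\mJ_{F^\pm}={}&(1-\chi_\vy)\mJ_{F_0}+\chi_\vy\mJ_{U^\pm}\\
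&\pm(\chi_\vx-\chi_\vy)\,t_{K+1}\ve_N(\nabla h_K)^{\mathsf T}\\
&+V_K(\nabla\chi_\vy)^{\mathsf T}
\pm t_{K+1}h_K\ve_N(\nabla\chi_\vx)^{\mathsf T}.
\end{align*}
The three lines have norms at most $L$, $\epsilon L$, and $2\epsilon$,
respectively.
Thus $\Lip(F^\pm)\le(1+3\epsilon)L$, and $\Lip(\widehat F^\pm)\le L$.

Similarly, $\|\mJ_{G^\pm}\|\le1+\epsilon$, so $\Lip(\widehat G^\pm)\le1\le L$.
We next check that $0\le(G^\pm(\vu))_n\le u_n$.
If $n<N$ or $\chi_\vx(\vu)=0$, this entry equals that of $F_0$, for which the
inequalities are clear.
Otherwise it lies in $[0,2t_{K+1}]$, and Eq.~\eqref{eq:support} applies.
Since $\cC$ contains the segment from $\mathbf0$ to $\vm$, we conclude that
$(\widehat G^\pm(\vu))_n\in u_n\cC$.
\end{proof}

Say that a point $\vu$ \textit{detects} an index $n$ \textit{from}
$\vp\in\{\vx,\vy\}$ if
\[
\|\vu-\vp\|\le\rho+\tau\quad\text{and}\quad|u_n-p_n|\ge\epsilon .
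\]
A point detects at most $Q$ indices from a given $\vp$.

\begin{lem}
\label{lem:hidden}
Let $\vu\in\RR_+^N$ and $k\in[K]$.
\begin{enumerate}[label=(\roman*)]
\item If $\vu$ detects none of $i_1,\dots,i_K$ from $\vx$, then $F^\pm=G^\pm$ in
a neighborhood of $\vu$.
\item If $\vu$ detects none of $i_k,\dots,i_K$ from $\vy$, then $F^+=F^-=H_k$ in
a neighborhood of $\vu$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $\vp=\vx$ in (i) and $\vp=\vy$ in (ii).
If $\|\vu-\vp\|>\rho+\tau$, both cutoffs vanish near $\vu$, and all the mappings
in question equal $F_0$ there.
Assume now that $\|\vu-\vp\|\le\rho+\tau$.

In case (i), $u_{i_j}>t_j-\epsilon\ge(1-\epsilon)t_j$ for all $j$.
Hence $h_0=\dots=h_K=\beta$ near $\vu$, which gives $V_K=\mathbf0$ and
$F^\pm=G^\pm$.

In case (ii), $u_{i_j}<\epsilon\le\epsilon t_j$ for $j\ge k$.
Hence $h_k=\dots=h_K=0$ near $\vu$.
Therefore $V_K=V_k$, and the last term of $F^\pm$ vanishes.
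\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Draw the pairs $(Y_j,i_j)$ uniformly and independently for $j\in[K]$.
Given $\vx$, the indices $i_j$ are independent and uniform on the sets
$\{n\in I_j:x_n>0\}$.
Given $\vy$, they are independent and uniform on the sets $\{n\in I_j:y_n=0\}$.
Each of these sets has $M+1$ elements.

Consider three simulated runs of $\cW$.
The first two have input $\vx$ and receive answers from $\widehat G^+$ and
$\widehat G^-$, respectively.
Their $2K$ query points are functions of $\vx$ alone.
Each of them therefore detects one of $i_1,\dots,i_K$ from $\vx$ with
probability at most $Q/(M+1)$.

The third run has input $\vy$, and its $k$th query is answered by
$\widehat H_k$.
(If the rule is unspecified on some sequences of answers, we extend it
arbitrarily beforehand.)
Its $k$th query point is a function of $(\vy,i_1,\dots,i_{k-1})$.
Conditioning on these variables shows that this point detects one of
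$i_k,\dots,i_K$ from $\vy$ with probability at most $Q/(M+1)$.

Since $3KQ<M+1$, there is a configuration for which none of these $3K$ events
occurs.
Fix it, and let $\cE^\pm=\widehat F^\pm$.
These mappings are $L$-Lipschitz by Lemma~\ref{lem:instances}.
By Lemma~\ref{lem:hidden} and induction on the queries, the run on $\vx$ with
$\cE^\pm$ coincides with the simulated run with $\widehat G^\pm$.
For the same reason, the runs on $\vy$ with $\cE^+$ and with $\cE^-$ both
coincide with the third simulated run.
As $\widehat G^\pm$ is admissible and $\cW$ is faithful,
\begin{equation}
\cW_{\cE^\pm}(\vx)=\widehat G^\pm(\vx),\qquad
\cW_{\cE^+}(\vy)=\cW_{\cE^-}(\vy).
\label{eq:forced}
\end{equation}

Let $\cD^\pm$ be the AM with amplitude part $\cW_{\cE^\pm}$.
For each $j\in[K]$, Eq.~\eqref{eq:forced} gives
$(\cD^\pm(\vx))_{i_j}=\lambda\beta t_j\vm$, whereas
$(\cD^\pm(\vy))_{i_j}=\mathbf0$ because $y_{i_j}=0$.
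In the last element, $(\cD^\pm(\vx))_N=\lambda t_{K+1}(1\pm\beta)\vm$, whereas
$(\cD^\pm(\vy))_N$ does not depend on the sign.
For at least one sign, these two vectors are at distance at least
$\lambda\beta t_{K+1}$.
For that sign,
\[
\frac{\|\cD^\pm(\vx)-\cD^\pm(\vy)\|^2}{\|\vx-\vy\|^2}
\ge\frac{\lambda^2\beta^2\sum_{j=1}^{K+1}t_j^2}{S_K}
=\lambda^2\beta^2\kappa_K(L)^2 .
\]
Since $\lambda\beta\ge1-5\epsilon$, Eq.~\eqref{eq:lower} follows.
Letting $\epsilon\to0$ gives ``$\ge$'' in Eq.~\eqref{eq:minimax}.
By Theorem~\ref{thm:upper}, FB-LipsAM is a faithful $K$-query architecture with
constant at most $\kappa_K(L)$ in every dimension, which gives ``$\le$''.
\end{proof}

\section{Proof of Theorem~\ref{thm:pnp}}
\label{app:pnp}

\begin{proof}
The first claim follows from Theorem~\ref{thm:upper}~(i), because
$\kappa_K(1)=\sqrt{(K+1)/K}$.
The mapping $(\cD-c\,\Id)/r$ is a nonexpansive real AM with the zero-preserving
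amplitude part $\cT$.
By Theorem~\ref{thm:char}, $\cT$ is $(1,[-1,1])$-admissible.

Let $\vx=|\vz|$, $\delta=\|\cE(\vx)-\cT(\vx)\|$, and $v_k=\|\vu^{[k]}-\vx\|$, so
that $v_1=0$.
The gate fixes $(\vx,\cT(\vx))$.
Hence Lemma~\ref{lem:gate} gives
\begin{align*}
\|\va^{[k]}-\cT(\vx)\|^2+v_{k+1}^2
&\le\|\cE(\vu^{[k]})-\cT(\vx)\|^2\\
&\le(v_k+\delta)^2 .
\end{align*}
In particular, $v_k\le(k-1)\delta$.
Summing over $k$, we obtain
\[
\sum_{k=1}^K\|\va^{[k]}-\cT(\vx)\|^2
\le\sum_{k=1}^K(2\delta v_k+\delta^2)\le K^2\delta^2 .
\]
By convexity, $\|\cA_\cE^{[K]}(\vx)-\cT(\vx)\|\le\sqrt K\delta$.
The factor $\theta=\sqrt{K/(K+1)}$ satisfies $0\le1-\theta\le1/(2K)$, and
$\|\cT(\vx)\|\le\|\vz\|$.
Therefore
\[
\|\theta\cA_\cE^{[K]}(\vx)-\cT(\vx)\|\le\sqrt K\delta+\frac{\|\vz\|}{2K}.
\]
Multiplying by $r$ and restoring the phases gives Eq.~\eqref{eq:approx}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{tsuzuku}
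Y.~Tsuzuku, I.~Sato, and M.~Sugiyama, ``Lipschitz-margin training: Scalable
certification of perturbation invariance for deep neural networks,'' in
\emph{Proc. NeurIPS}, 2018.

\bibitem{venkat}
S.~V. Venkatakrishnan, C.~A. Bouman, and B.~Wohlberg, ``Plug-and-play priors for
model based reconstruction,'' in \emph{Proc. IEEE GlobalSIP}, 2013.

\bibitem{ryu}
E.~K. Ryu, J.~Liu, S.~Wang, X.~Chen, Z.~Wang, and W.~Yin, ``Plug-and-play methods
provably converge with properly trained denoisers,'' in \emph{Proc. ICML}, 2019,
pp.~5546--5557.

\bibitem{pesquet}
J.-C. Pesquet, A.~Repetti, M.~Terris, and Y.~Wiaux, ``Learning maximally monotone
operators for image recovery,'' \emph{SIAM J. Imaging Sci.}, vol.~14, no.~3,
pp.~1206--1237, 2021.

\bibitem{anil}
C.~Anil, J.~Lucas, and R.~Grosse, ``Sorting out Lipschitz function
approximation,'' in \emph{Proc. ICML}, 2019.

\bibitem{revay}
M.~Revay, R.~Wang, and I.~R. Manchester, ``Lipschitz bounded equilibrium
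networks,'' arXiv:2010.01732, 2020.

\bibitem{murari}
D.~Murari, T.~Furuya, and C.-B. Sch\"onlieb, ``Universal approximation by
1-Lipschitz networks: The vector-valued case,'' arXiv:2612.03560, 2026.

\bibitem{conf}
K.~Matsumoto, R.~Uchida, and K.~Yatabe, ``LipsAM: Lipschitz-continuous amplitude
modifier for audio signal processing and its application to plug-and-play
dereverberation,'' arXiv:2603.21684, 2026.

\bibitem{lipsam}
K.~Matsumoto, R.~Uchida, N.~Yoshino, and K.~Yatabe, ``LipsAM:
Lipschitz-continuous neural networks for convergent plug-and-play audio signal
recovery,'' arXiv:2608.23038, 2026.

\bibitem{acp}
F.~Andersson, M.~Carlsson, and K.-M. Perfekt, ``Operator-Lipschitz estimates for
the singular value functional calculus,'' \emph{Proc. Amer. Math. Soc.},
vol.~144, 2016, arXiv:1503.05023.

\bibitem{hardnet}
Y.~Min and N.~Azizan, ``HardNet: Hard-constrained neural networks with universal
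approximation guarantees,'' arXiv:2410.10807, 2024.

\bibitem{williamson}
D.~S. Williamson, Y.~Wang, and D.~Wang, ``Complex ratio masking for monaural
speech separation,'' \emph{IEEE/ACM Trans. Audio Speech Lang. Process.},
vol.~24, no.~3, pp.~483--492, 2016.

\bibitem{willems}
J.~C. Willems, ``Dissipative dynamical systems part I: General theory,''
\emph{Arch. Ration. Mech. Anal.}, vol.~45, pp.~321--351, 1972.

\bibitem{jha}
M.~Jha and S.~Raskhodnikova, ``Testing and reconstruction of Lipschitz functions
with applications to data privacy,'' \emph{SIAM J. Comput.}, vol.~42, no.~2,
pp.~700--731, 2013.

\bibitem{lange}
J.~Lange, E.~Linder, S.~Raskhodnikova, and A.~Vasilyan, ``Local Lipschitz filters
for bounded-range functions with applications to arbitrary real-valued
functions,'' arXiv:2308.14716, 2023.

\bibitem{nemirovski}
A.~S. Nemirovsky and D.~B. Yudin, \emph{Problem Complexity and Method Efficiency
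in Optimization}. Wiley, 1983.

\bibitem{park}
J.~Park and E.~K. Ryu, ``Exact optimal accelerated complexity for fixed-point
iterations,'' in \emph{Proc. ICML}, 2022.

\bibitem{carmon}
Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford, ``Lower bounds for finding
stationary points I,'' \emph{Math. Program.}, vol.~184, pp.~71--120, 2020.

\end{thebibliography}

\end{document}
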